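# Tight Unconditional Hardness of Approximating the Best Inner Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milgrom (2017) approximates an independence system by a matroid contained in it, and de Vries and Vohra (2019) ask how a good such matroid can be found. We study systems on $n$ elements given by an explicit list of capacity constraints. The rank-one matroid always has quality at least $1/n$. We prove, with no complexity assumption, that for every $\varepsilon>0$ no deterministic polynomial-time algorithm approximates the best quality within a factor $n^{1-\varepsilon}$, even without prior knowledge about the optimum. The problem is NEXP-hard under randomized reductions with one-sided error. The proof constructs systems in which every inner matroid of quality above $n^{-1+\varepsilon}$ contains a prescribed minor. It follows that restricting the search to any proper minor-closed class of matroids can also cost a factor $n^{1-\varepsilon}$.

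## 1 Introduction

An independence system $(E,\mathcal I)$ consists of a set $E$ of $n$ elements and a nonempty family $\mathcal I\subseteq 2^E$ that is closed under taking subsets. We call the members of $\mathcal I$ *feasible* and keep the word *independent* for matroids. Rank and closure in a matroid are written $r$ and $\operatorname{cl}$; other terms follow Oxley [12]. A matroid $\mathcal M$ on $E$ is *inner* if all its independent sets are feasible. Given an *acceptable set* $\mathcal O\subseteq\mathcal I$, the *quality* of $\mathcal M$ and the *substitutability index* are

$$\rho(\mathcal I,\mathcal O,\mathcal M)=\min_{\emptyset\ne S\in\mathcal O}\frac{r_{\mathcal M}(S)}{|S|},\qquad \rho^M(\mathcal I,\mathcal O)=\max_{\mathcal M\text{ inner}}\rho(\mathcal I,\mathcal O,\mathcal M).$$

Milgrom [10] suggested running the greedy algorithm on an inner matroid in place of $\mathcal I$. If $\mathcal O$ is closed under subsets, then for all nonnegative weights the result is worth at least $\rho(\mathcal I,\mathcal O,\mathcal M)$ times the best member of $\mathcal O$. De Vries and Vohra [5] showed that this can beat the guarantee of greedy on $\mathcal I$ itself, even in the *zero knowledge* case $\mathcal O=\mathcal I$. They expressed the index by an integer program with $2^n$ variables and asked for an easy way to find a good inner matroid. They also noted that the search can be treated as preprocessing when one system must be solved for many weight vectors.

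We show that in the worst case there is no easy way, even if "good" means only slightly better than trivial. A *capacity system* is given by a list of pairs $(A,b)$, with $A\subseteq E$ and $b$ a positive integer. A set $S$ is feasible if $|S\cap A|\le b$ for every pair. A matroid is then inner exactly when it *obeys* the list, that is, when $r(A)\le b$ for every pair. An *instance* is a capacity system together with a partition of $E$ into feasible sets, and its acceptable set $\mathcal O$ consists of all subsets of the parts. We write $\mu$ for the encoding length of an instance.

The uniform matroid of rank one is inner and has quality at least $1/n$. Fix $0<\varepsilon<1/2$ for the rest of the paper. Call an inner matroid *useful* if

$$\rho(\mathcal I,\mathcal O,\mathcal M)>n^{-1+\varepsilon}.$$

Every inner matroid whose zero knowledge quality exceeds $n^{-1+\varepsilon}$ is useful. Call an instance *favorable* if

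$$\rho^M(\mathcal I,\mathcal O)=1\quad\text{and}\quad\rho^M(\mathcal I,\mathcal I)\ge n^{-\varepsilon}.$$

We prove the following for some $\delta>0$ depending on $\varepsilon$.

- No deterministic algorithm running in time $O(2^{\mu^\delta})$ distinguishes favorable instances from those without a useful inner matroid. This problem is NEXP-hard under randomized reductions with one-sided error (Theorem 9).
- Every rule that chooses an inner matroid, and decides independence in it deterministically within that time, fails to choose a useful one on infinitely many favorable instances. Unless $\mathrm{NEXP}=\Sigma_2^p$, even unlimited preprocessing cannot always supply a useful one with an independence test of polynomial size (Theorem 10).
- For every matroid $\mathcal N$ there are arbitrarily large favorable instances in which all useful inner matroids have an $\mathcal N$-minor (Corollary 6).
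- The zero knowledge index is equally hard to approximate for bipartite assignment constraints, with the rank of the system in place of $n$ (Theorem 11).

The main step is Theorem 5, which turns exact requirements on a matroid into a gap of $n^{1-\varepsilon}$ in quality. Related work and the limits of these results are discussed at the end. The next section gives the two matroid constructions we need.

## 2 Matroids from Submodular Functions

An *integer polymatroid* on $U$ is a monotone submodular function $h:2^U\to\mathbb Z$ with $h(\emptyset)=0$. It is the rank function of a matroid if all its singleton values are at most one. A function is submodular if and only if, for each element, the increment from adding that element does not increase when some other element is added first.

**Theorem 1** (Helgason [6]; see [9, Theorem 2.4] for this form). *Let $h$ be an integer polymatroid on $U$. Take disjoint sets $G_u$ with $|G_u|=h(\{u\})$, and put $G(Z)=\bigcup_{u\in Z}G_u$. Then*

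$$r(Y)=\min_{Z\subseteq U}\bigl(h(Z)+|Y\setminus G(Z)|\bigr)$$

*is the rank function of a matroid on $G(U)$, and $r(G(Z))=h(Z)$. In particular, $Y$ is independent if and only if $|Y\cap G(Z)|\le h(Z)$ for all $Z$.*

The second construction applies to submodular functions that may be very negative on large sets. Balcan and Harvey [2] introduced this kind of truncation for overlapping cardinality constraints. We need it for general submodular functions.

**Lemma 2.** *Let $F:2^U\to\mathbb Z$ be submodular with $F(\emptyset)=0$. Let $E,H\subseteq U$, and let $R,\tau$ be positive integers. Suppose that $F(\{e\})\le1$ for $e\in E$, and that*

$$F(Y)\ge \frac R\tau\,|Y\cap H|\qquad\text{whenever }|Y\cap H|\le2\tau.$$

*Then*

$$r(S)=\min\Bigl(\{R\}\cup\{F(Y): S\subseteq Y\subseteq U,\ |Y\cap H|\le\tau\}\Bigr)$$

*is the rank function of a matroid on $E$.*

*Proof.* The function $r$ is integral, nonnegative and monotone, with $r(\emptyset)=0$ and $r(\{e\})\le1$. It remains to check submodularity for $S,S'\subseteq E$. If $r(S)=R$ or $r(S')=R$, it follows from monotonicity and $r\le R$. Otherwise let $Y,Y'$ attain the two minima. By definition $F(Y\cap Y')\ge r(S\cap S')$. If $Y\cup Y'$ has at most $\tau$ elements in $H$, then likewise $F(Y\cup Y')\ge r(S\cup S')$. If it has more, it still has at most $2\tau$, so $F(Y\cup Y')\ge R\ge r(S\cup S')$. Submodularity of $F$ finishes the proof. ∎

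## 3 Forcing a Minor

**Definition.** A *specification* $\Sigma$ consists of a nonempty finite set $G$ and a list of pairs $(I,A)$ with $I\subseteq A\subseteq G$. A *model* of $\Sigma$ is a loopless matroid on $G$ in which $I$ is a basis of $A$ for every listed pair.

A specification can be violated by losing a single unit of rank in one large set, and such a loss barely affects quality. We want it to force the collapse of a set of nearly $n$ elements. Two lemmas first bring the specification into a suitable form.

Fix a specification $\Sigma$ and an integer $t\ge1$. Form $E_0$ by adding to $G$ a set $T$ of $t$ new elements and, for every listed pair $(I,A)$ and every $p\in I$, a separate new element $p'$. Let $\mathcal C_0$ consist of the corresponding capacity constraints

$$(A\cup T,\ |I|+t)\qquad\text{and}\qquad(\{p,p'\}\cup T,\ 1+t).$$

To each $e\in E_0$ assign a set $X_e\subseteq E_0\setminus\{e\}$ by

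$$X_e=T\setminus\{e\}\quad(e\in G\cup T),\qquad X_{p'}=T\cup(I\setminus\{p\}).$$

Call a matroid on $E_0$ a *solution* if it obeys $\mathcal C_0$ and $e\notin\operatorname{cl}(X_e)$ for all $e$.

**Lemma 3.** *If $\mathcal M_0$ is a solution, then $(\mathcal M_0/T)|G$ is a model of $\Sigma$. If $\Sigma$ has a model, then there is a solution in which every set of at most $t$ elements is independent.*

*Proof.* In a solution $T$ is independent. After contracting it, no element of $G$ is a loop, $r(A)\le|I|$, and $p'\in\operatorname{cl}(\{p\})$. Since $p'\notin\operatorname{cl}(I\setminus\{p\})$, we also have $p\notin\operatorname{cl}(I\setminus\{p\})$. So $I$ is independent, and hence a basis of $A$.

Conversely, extend a model by making each $p'$ parallel to $p$, and let $r$ be the resulting rank function. The union of this matroid with the uniform matroid of rank $t$ on $E_0$ has rank function

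$$r_0(Y)=\min\{|Y|,\ r(Y\setminus T)+t\}.$$

Sets of at most $t$ elements are independent for $r_0$, and contracting $T$ gives back $r$. Therefore $r_0$ defines a solution. ∎

We next replace the conditions $e\notin\operatorname{cl}(X_e)$, which overlap arbitrarily, by the independence of disjoint sets. Identify $E_0$ with $\{1,\dots,k\}$ and let $L\ge1$ be an integer. Put $\beta=18Lk^3t$, and choose a prime $P$ with

$$Lk\beta<P\le2Lk\beta.$$

Let $E_1=E_0\times\mathbb F_P^2$, so that there is a copy of $E_0$ at every point of the affine plane. Let $\mathcal L$ be the set of the $kP$ lines with slope in $\{1,\dots,k\}$. For a line $K\in\mathcal L$ of slope $e=e(K)$, put

$$B_K=\{e\}\times K,\qquad A_K=X_e\times K.$$

The sets $B_K$ partition $E_1$, and we call them *blocks*. The list $\mathcal C_1$ consists of a copy of $\mathcal C_0$ at every point, together with the constraints $(A_K,\beta)$ for $K\in\mathcal L$.

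**Lemma 4.**

*(a) Suppose a matroid on $E_1$ obeys $\mathcal C_1$ and has $r(S)\ge|S|/L$ for every subset $S$ of a block. Then its restriction to $E_0\times\{\omega\}$ is a solution for some point $\omega$.*

*(b) If $\Sigma$ has a model, then there is a matroid on $E_1$ that obeys $\mathcal C_1$ and in which every union of at most $t$ blocks is independent.*

*Proof.* (a) Otherwise every point $\omega$ has an element $(e,\omega)$ in the closure of $X_e\times\{\omega\}$. Of these $P^2$ elements, some block $B_K$ contains at least $P/k>L\beta$. They all lie in $\operatorname{cl}(A_K)$, which has rank at most $\beta$. This contradicts the hypothesis.

(b) Let $r_0$ be the rank function of the solution from Lemma 3, and let $r_\oplus$ be that of the direct sum of its $P^2$ copies. For $S\subseteq E_1$ and $J\subseteq\mathcal L$ put

$$F(S\cup J)=r_\oplus\Bigl(S\cup\bigcup_{K\in J}A_K\Bigr)+\sum_{K\in J}\bigl(\beta-r_\oplus(A_K)\bigr).$$

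The first term is submodular on the subsets of $E_1\cup\mathcal L$ and the second is modular. So $F$ is submodular. It is also monotone in $S$. Set $\tau=4Lkt$ and $R=tP$, so that $R/\tau\le\beta/2$.

**Claim.** *If $S$ is a union of at most $t$ blocks and $|J|\le2\tau$, then $F(S\cup J)\ge|S|+\beta|J|/2$.*

*Proof.* Write $S=\bigcup_{K\in J_0}B_K$ and $S_\omega=\{e:(e,\omega)\in S\}$. Then $F(S\cup J)=|S|+\beta|J|+\sum_\omega d_\omega$, where

$$d_\omega=r_0\Bigl(S_\omega\cup\bigcup_{\omega\in K\in J}X_{e(K)}\Bigr)-|S_\omega|-\sum_{\omega\in K\in J}r_0(X_{e(K)}).$$

If no line of $J$ contains $\omega$, then $d_\omega=0$ because $|S_\omega|\le t$. If $\omega$ lies on a line $K\in J$ and on no other line of $J\cup J_0$, then $S_\omega\subseteq\{e(K)\}$. Again $d_\omega=0$, because $e(K)\notin\operatorname{cl}(X_{e(K)})$.

Every remaining point is the intersection of a line of $J$ with a different line of $J\cup J_0$. There are at most $|J|(|J|+t)$ such points, and each has $d_\omega\ge-k-k(k-1)=-k^2$. Finally, $k^2(|J|+t)\le9Lk^3t=\beta/2$. ∎

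The claim for $S=\emptyset$, with monotonicity in $S$, gives the lower bound required by Lemma 2 for $U=E_1\cup\mathcal L$ and $H=\mathcal L$. Let $r_1$ be the resulting rank function on $E_1$. We have $r_1\le r_\oplus$ and $r_1(A_K)\le F(A_K\cup\{K\})=\beta$, so $\mathcal C_1$ is obeyed. If $S$ is a union of at most $t$ blocks, then $|S|\le R$, and the claim gives $r_1(S)=|S|$. ∎

We now place polynomially many copies of $E_1$ on a much smaller common ground set. The copies of a single block follow a Nisan–Wigderson design [11] and overlap so heavily that their dependencies accumulate. Different blocks are placed independently. This keeps the overlaps between whole copies sparse enough for Lemma 2.

**Theorem 5.** *There is a randomized polynomial-time algorithm that turns a specification $\Sigma$ into an instance with $n\ge|G|$ and the following properties.*

*(a) For every outcome of the random choices, each useful inner matroid has a model of $\Sigma$ as a minor. Moreover, a deterministic polynomial-time procedure, given these choices and an independence oracle for an inner matroid, either locates such a minor or reports failure. It does not fail if the matroid is useful.*

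*(b) If $\Sigma$ has a model, then with probability at least $1/2$ there is an inner matroid in which all members of $\mathcal O$ are independent and $r(S)\ge n^{-\varepsilon}|S|$ for all $S\subseteq E$. In that event the instance is favorable.*

*Proof.* Define the constants

$$g=\lceil4/\varepsilon\rceil,\qquad d=4^g,\qquad t=2gd+2.$$

Construct $E_1$ and $\mathcal C_1$ with this $t$ and with $L=1$. Let $s=|E_1|$, let $z$ be the least power of two with $z\ge6s^3$, and put

$$\ell=g\log_2z,\qquad Q=2^\ell=z^g,\qquad R=z^{g-2},\qquad\tau=sR.$$

Choose words $c_e\in\{1,\dots,d\}^\ell$, one for each $e\in E_1$, so that any two agree in fewer than $\ell/g$ positions. This can be done greedily: each chosen word excludes at most $2^\ell d^{\ell-\ell/g}=d^\ell/Q$ words, and $s<Q$. The search takes polynomial time, as $d^\ell=Q^{2g}$.

A *seed* is a zero-one array $x$ with $\ell$ rows and $d$ columns. There are $N=z^{gd}$ seeds. An element $e\in E_1$ *reads* from $x$ the string

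$$x[e]=(x_{1,c_e(1)},\dots,x_{\ell,c_e(\ell)}).$$

The ground set of the instance is $E=E_1\times\{0,1\}^\ell$, so $n=sQ$. We call $E^e=\{e\}\times\{0,1\}^\ell$ the *class* of $e$.

Independently for each block $B$, choose a uniformly random bijection $\gamma_B$ from $\{1,\dots,N\}$ to the seeds. Each index $a\in\{1,\dots,N\}$ gives an injection $\varphi_a:E_1\to E$ by

$$\varphi_a(e)=\bigl(e,\ \gamma_B(a)[e]\bigr)\qquad\text{for }e\in B.$$

The capacity constraints are $(\varphi_a(A),b)$ for all indices $a$ and all $(A,b)\in\mathcal C_1$. Each of them meets each class at most once, so classes are feasible. Split every class into $z^2$ parts of size $R$; this partition defines $\mathcal O$. The whole construction has polynomial size.

**Claim.** *If an inner matroid is useful, then for some index $a$ all the sets $\varphi_a(B)$ are independent.*

*Proof.* Suppose not. Then for each $a$ there are a block $B$ and an element $e\in B$ with $\varphi_a(e)\in\operatorname{cl}(\varphi_a(B\setminus\{e\}))$. Fix an element $e$ that occurs for at least $N/s$ indices. Since $\gamma_B$ is a bijection, at least a fraction $1/s$ of all seeds $x$ satisfy

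$$(e,x[e])\in\operatorname{cl}\{(f,x[f]):f\in B\setminus\{e\}\}.\tag{1}$$

By averaging, we can fix the entries not read by $e$ so that (1) holds for at least $Q/s$ of the $Q$ values of $x[e]$. Any $f\ne e$ reads fewer than $\ell/g$ of the unfixed entries, so $x[f]$ takes at most $z$ values. Hence at least $Q/s$ elements of $E^e$ lie in the closure of one set of at most $sz$ elements.

Some part of $E^e$ contains at least $R/s$ of them. The quality is therefore at most

$$\frac{s^2z}{R}=\frac{s^3z^3}{n}\le\frac{z^4}{n}\le n^{-1+4/g}\le n^{-1+\varepsilon},$$

a contradiction. ∎

For such an index $a$, pull the matroid back to $E_1$ along $\varphi_a$. By Lemma 4(a) its restriction to some $E_0\times\{\omega\}$ is a solution, and Lemma 3 gives the required minor. The procedure tries all pairs $(a,\omega)$ and tests the $k$ conditions $e\notin\operatorname{cl}(X_e)$ on each. The constraints $\mathcal C_0$ need no test, because the matroid is inner. This proves (a), for any choice of bijections.

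For (b), let $\Gamma$ be a set of indices and let $a\in\Gamma$. Say that $a$ *shares* the block $B$ in $\Gamma$ if $\varphi_a(B)$ meets $\varphi_{a'}(B)$ for some other $a'\in\Gamma$. Images of different blocks are always disjoint. Call the bijections *sparse* if every nonempty $\Gamma$ with $|\Gamma|\le3\tau$ has a member that shares fewer than $t$ blocks in $\Gamma$.

**Claim.** *The bijections are sparse with probability at least $3/4$.*

*Proof.* Fix $\Gamma$ of size $u\le3\tau$. Reveal the values $\gamma_B(a)$ for $a\in\Gamma$ one at a time, in increasing order of $a$. Call $(a,B)$ a *collision* if $\varphi_a(B)$ meets an earlier image of $B$. At most $usN/Q$ seeds would cause a collision, and at least $N-u\ge N/2$ seeds are still available. So, given the past, a collision has probability at most

$$\frac{2us}{Q}\le\frac{6s^2}{z^2}\le\frac1{sz}.$$

The same holds in decreasing order.

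If every member of $\Gamma$ shares at least $t$ blocks, then at least $tu$ pairs are collisions in at least one of the two orders. One order therefore has at least $j=tu/2$ collisions. There are at most $su$ pairs, so this has probability at most

$$2\binom{su}{j}(sz)^{-j}\le2\Bigl(\frac{6}{tz}\Bigr)^{j}\le2z^{-(gd+1)u}.$$

There are at most $N^u=z^{gdu}$ choices of $\Gamma$. The total failure probability is thus at most $\sum_{u\ge1}2z^{-u}\le1/4$. ∎

With fair coins, the bijections can be drawn by rejection sampling. We stop after polynomial time and use fixed bijections if sampling has not finished, which has probability at most $1/4$. So the algorithm obtains sparse bijections with probability at least $1/2$. Assume from now on that it has.

Let $r_1$ be the rank function from Lemma 4(b), and let $\nu(X)=|X|-r_1(X)$ be its nullity. For $Y\subseteq E$ put

$$F(Y)=|Y|-\sum_{a=1}^N\nu\bigl(\varphi_a^{-1}(Y)\bigr).$$

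Nullity is supermodular, so $F$ is submodular. Also $F(\emptyset)=0$ and $F(Y)\le|Y|$.

**Claim.** *If $|Y|\le2\tau$, then $F(Y)\ge|Y\cap E^e|$ for every $e\in E_1$.*

*Proof.* Call an index $a$ *active* if $\varphi_a^{-1}(Y)$ is dependent. By Lemma 4(b), this set then meets more than $t$ blocks.

There are at most $|Y|$ active indices. Otherwise take $|Y|+1\le3\tau$ of them. By sparsity one of these shares fewer than $t$ blocks, so its image contains an element of $Y$ that lies in none of the other chosen images. Discard that index and repeat. This produces $|Y|+1$ distinct elements of $Y$, which is impossible.

Now use induction on $|Y|$. If no index is active, then $F(Y)=|Y|$. Otherwise sparsity applies to the set of all active indices, and gives an index $a$ that shares fewer than $t$ blocks in it. Let $W$ be the union of these blocks and the block containing $e$. Then $W$ is independent. Put

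$$D=Y\cap\varphi_a(E_1\setminus W).$$

The set $D$ is nonempty because $a$ is active, and it misses $E^e$. Deleting $D$ from $Y$ lowers the nullity term of $a$ by at most $|D|$. The terms of the other active indices do not change, since their images miss $D$. The terms of inactive indices stay zero. Therefore $F(Y)\ge F(Y\setminus D)\ge|Y\cap E^e|$. ∎

There are $s$ classes, so the claim gives $F(Y)\ge|Y|/s=R|Y|/\tau$ for $|Y|\le2\tau$. Lemma 2 with $U=H=E$ yields a matroid on $E$ with rank function $r$. For $(A,b)\in\mathcal C_1$ we have $|A|\le s\le\tau$, and hence

$$r(\varphi_a(A))\le F(\varphi_a(A))\le|A|-\nu(A)=r_1(A)\le b.$$

So this matroid is inner. By the last claim, $r(S)\ge\min\{R,|S\cap E^e|\}$ for all $S$ and $e$. In particular all members of $\mathcal O$ are independent. Choosing a class that contains at least $|S|/s$ elements of $S$, we also get

$$r(S)\ge\frac RQ\cdot\frac{|S|}{s}\ge z^{-3}|S|\ge n^{-\varepsilon}|S|.$$

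This proves (b). ∎

**Corollary 6.** *For every matroid $\mathcal N$ there are favorable instances with arbitrarily large $n$ in which every useful inner matroid has a minor isomorphic to $\mathcal N$.*

*Proof.* Replace each loop of $\mathcal N$ by a separate parallel pair, and add any number of coloops. This gives an arbitrarily large loopless matroid with an $\mathcal N$-minor. List a basis of each of its subsets. The matroid is the only model of this specification, so Theorem 5 applies. ∎

*Remark.* Take $\mathcal N$ to be the Vámos matroid, which is representable over no field [12]. The index $\rho^M(\mathcal I,\mathcal O)$ is then $1$, while every representable inner matroid has quality at most $n^{-1+\varepsilon}$. This includes all partition, laminar, transversal and graphic matroids.

## 4 Hard Specifications

A *dependency quantified Boolean formula* consists of a Boolean formula $\psi(x_1,\dots,x_m,y_1,\dots,y_p)$ and sets $\Delta_1,\dots,\Delta_p\subseteq\{1,\dots,m\}$. It is *true* if there are functions $y_j:\{0,1\}^m\to\{0,1\}$, each depending only on the coordinates in $\Delta_j$, such that $\psi(x,y_1(x),\dots,y_p(x))$ holds for all $x$. We call such functions a *witness*.

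**Theorem 7** (Peterson, Reif and Azhar [13]). *Deciding whether a dependency quantified Boolean formula is true is NEXP-complete.*

**Lemma 8.** *From such a formula one can compute in polynomial time a specification that has a model if and only if the formula is true. Every model determines a witness, each value of which can be computed in polynomial time with one rank evaluation.*

*Proof.* Assume that $m\ge2$, and that $\psi$ is built from negations and from conjunctions of two distinct subformulas. We first translate the formula into equations.

The unknowns are *tables*, that is, functions $y_j:\{0,1\}^m\to\mathbb Z_{\ge0}$. Each has a *weight* $w_j$, which is one unless stated otherwise. Two kinds of condition are allowed. A *value condition* requires $y_j(x)=c$ at one given point $x$, where $w_j=1$ and $c\in\{0,1\}$. A *link* $(j,J,\pi)$ requires

$$y_j(\pi x)=\sum_{i\in J}y_i(x)\quad\text{for all }x.$$

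Here $j\notin J$, $w_j=\sum_{i\in J}w_i$, and $\pi$ is the identity or the flip of one coordinate.

To say that a table $y$ does not depend on a given coordinate, let $\pi$ flip that coordinate, introduce a table $y'$, and impose $y'(x)=y(x)$ and $y'(\pi x)=y(x)$. This is the only use of flips. With value conditions we can now force tables to equal the constants $\mathbf 0,\mathbf 1$ and the coordinates $x_i$. We can also impose the restrictions $\Delta_j$.

An equation between two sums, each of two distinct tables, is expressed by linking both sums to a new table of weight two. The equation $y+\bar y=\mathbf 0+\mathbf 1$ makes $y$ Boolean and makes a new table $\bar y$ its negation. We impose it on $y_1,\dots,y_p$ and use it for the negations in $\psi$. For Boolean tables $u,v$, introduce tables $a,b,\bar b,c$ with

$$u+v=a+b,\qquad b+\mathbf 0=a+c,\qquad b+\bar b=\mathbf 0+\mathbf 1.$$

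These equations say that $a\le b\le1$ and $a+b=u+v$, so $a=u\wedge v$. Finally, link the table for $\psi$ to $\mathbf 1$. The resulting system is solvable if and only if the formula is true. Tables satisfying it contain a witness, and they have $y_j\le w_j$ for all $j$.

We now describe the specification. Let $\Lambda=\{1,\dots,m\}\times\{0,1\}$ be the set of literals, and put $\Lambda_x=\{(i,x_i):1\le i\le m\}$. A flip acts on $\Lambda$ by exchanging the two literals of its coordinate, so $\pi\Lambda_x=\Lambda_{\pi x}$. Put $\sigma=2m\sum_jw_j$.

The set $G$ is the disjoint union of sets $G_{j,\lambda}$ of size $2w_j$, one for each table and literal, and sets $D_\kappa$ of size $2\sigma$, one for each link. Write $G_j(X)=\bigcup_{\lambda\in X}G_{j,\lambda}$. Let $I_j$ consist of exactly half of each $G_{j,\lambda}$. We list the following requirements.

1. For every table, $I_j$ is a basis of $G_j(\Lambda)$.
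2. For every link $\kappa=(j,J,\pi)$, each of $D_\kappa\cup I_j$ and $D_\kappa\cup\bigcup_{i\in J}I_i$ is a basis of itself.
3. For every such link and every literal $\lambda$, each of $D_\kappa\cup G_{j,\pi\lambda}$ and $D_\kappa\cup\bigcup_{i\in J}G_{i,\lambda}$ is a basis of the union of these two sets.
4. For every value condition $y_j(x)=c$, a fixed subset of $G_j(\Lambda_x)$ with $2m-c$ elements is a basis of $G_j(\Lambda_x)$.

**Claim.** *In any model, the tables $y_j(x)=2mw_j-r(G_j(\Lambda_x))$ satisfy the system.*

*Proof.* They are nonnegative because $|G_j(\Lambda_x)|=2mw_j$. Requirement 4 gives the value conditions.

Consider a link $\kappa=(j,J,\pi)$. By requirements 1 and 2, the restriction to $D_\kappa\cup G_j(\Lambda)$ is the direct sum of its restrictions to these two sets. The same is true for $D_\kappa$ and the sets $G_i(\Lambda)$, $i\in J$. By requirement 3, the sets $D_\kappa\cup G_j(\Lambda_{\pi x})$ and $D_\kappa\cup\bigcup_{i\in J}G_i(\Lambda_x)$ have the same closure. Comparing their ranks gives

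$$r(G_j(\Lambda_{\pi x}))=\sum_{i\in J}r(G_i(\Lambda_x)).$$

Since $w_j=\sum_{i\in J}w_i$, this is the link equation. ∎

**Claim.** *If the system is solvable, then the specification has a model.*

*Proof.* Fix tables that satisfy the system. For $X\subseteq\Lambda$, let $\xi(X)\in\{0,1\}^m$ have a one in position $i$ exactly when $(i,1)\in X$. Define

$$f_j(X)=\begin{cases}2w_j|X|&\text{if }|X|<m,\\2w_jm-y_j(\xi(X))&\text{if }|X|=m,\\2w_jm&\text{if }|X|>m.\end{cases}$$

The increments of $f_j$ equal $2w_j$ below size $m$. They lie in $[w_j,2w_j]$ on reaching size $m$ and in $[0,w_j]$ on reaching size $m+1$, and they vanish afterwards. So $f_j$ is an integer polymatroid. For each link,

$$f_j(\pi X)=\sum_{i\in J}f_i(X)\qquad\text{for all }X\subseteq\Lambda.\tag{2}$$

This is immediate when $\pi$ is the identity. When $\pi$ is a flip, the two tables involved are equal and do not depend on the flipped coordinate. That is the only coordinate in which $\xi(X)$ and $\xi(\pi X)$ can differ.

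Call the pairs $(j,\lambda)$ *atoms*. For a set $X$ of atoms write $X_j=\{\lambda:(j,\lambda)\in X\}$. Define the polymatroids

$$h_0(X)=\sum_jf_j(X_j),\qquad h_\kappa(X)=\sum_{i\in J}f_i(X_i\cup\pi X_j)\quad\text{for }\kappa=(j,J,\pi).$$

At any set $X$, the increment of an atom in $h_\kappa$ is at most its increment in $h_0$. For an atom of a table $i\in J$, this follows from submodularity of $f_i$. For an atom of table $j$, omitting the sets $X_i$ can only raise the increment, and $\sum_{i\in J}f_i(\pi X_j)=f_j(X_j)$ by (2). All other atoms have increment zero in $h_\kappa$. In particular $0\le h_\kappa\le h_0\le\sigma$.

For a set $X$ of atoms and a set $Z$ of links put

$$h(X\cup Z)=\begin{cases}h_0(X)&\text{if }Z=\emptyset,\\2\sigma+h_\kappa(X)&\text{if }Z=\{\kappa\},\\3\sigma&\text{if }|Z|\ge2.\end{cases}$$

The increment of an atom is nonnegative, and does not increase when another atom or a link is added first. The condition for submodularity is symmetric in the two elements, so only pairs of links remain. For fixed $X$, the first link adds at least $\sigma$, the second adds between $0$ and $\sigma$, and later links add nothing. Hence $h$ is an integer polymatroid.

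Its singleton values are $2w_j$ and $2\sigma$, so Theorem 1 gives a loopless matroid on $G$. We check the four requirements in turn.

1. We have $f_j(X)\ge w_j|X|$ for all $X$, so $I_j$ is independent. Its size is $2mw_j=f_j(\Lambda)$.
2. By requirement 1, the two sets have the same ranks as $D_\kappa\cup G_j(\Lambda)$ and $D_\kappa\cup\bigcup_{i\in J}G_i(\Lambda)$. Both ranks are $2\sigma+2mw_j$, which is the size of each set.
3. The two sets and their union all have rank $2\sigma+\sum_{i\in J}f_i(\{\lambda\})=2\sigma+2w_j$. This is the size of each of the two sets.
4. The set $G_j(\Lambda_x)$ has $2m$ elements and rank $2m-c$, which settles $c=0$. For $c=1$, any $2m-1$ of its elements are independent because $f_j(X)\ge\min\{2|X|,2m-1\}$. ∎

The two claims prove the lemma. ∎

## 5 Limits of Milgrom's Heuristic

We first consider the value of the index. The *gap problem* is to accept all favorable instances and to reject all instances without a useful inner matroid.

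**Theorem 9.**

*(a) The gap problem is in NEXP. It is NEXP-hard under randomized polynomial-time reductions that are always correct on no-instances and correct with probability at least $1/2$ on yes-instances.*

*(b) There is a $\delta>0$ such that no algorithm, even a nondeterministic one, solves the gap problem in time $O(2^{\mu^\delta})$.*

*(c) Distinguishing $\rho^M(\mathcal I,\mathcal O)=1$ from $\rho^M(\mathcal I,\mathcal O)<n^{-1/5}$ is NEXP-complete under deterministic polynomial-time reductions.*

*Proof.* (a) To certify $\rho^M(\mathcal I,\mathcal O)=1$, guess all $2^n$ values of a rank function. Then check the rank axioms, the capacities and the independence of the parts. This gives membership in NEXP, both here and in (c). Hardness follows by composing Theorem 7, Lemma 8 and Theorem 5.

(b) By the nondeterministic time hierarchy theorem [14], some language in NEXP is not accepted in nondeterministic time $O(2^{|w|})$, where $w$ is the input word. Apply the reduction from (a) to this language. For some constant $C$, it produces instances of length at most $|w|^C$ when $|w|\ge2$. Put $\delta=1/(2C)$, and suppose the gap problem could be solved in time $O(2^{\mu^\delta})$.

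On input $w$, guess the random bits, build the instance, and run that algorithm. If $w$ is in the language, some guess gives a favorable instance. If it is not, no guess gives an instance with a useful inner matroid. So the language is accepted in nondeterministic time $\operatorname{poly}(|w|)\,2^{\sqrt{|w|}}$, a contradiction.

(c) Take the specification from Lemma 8, and build $E_1$ and $\mathcal C_1$ with $t=1$ and $L=1296k^9$. A block meets each constraint of $\mathcal C_1$ in at most one element, so the blocks are feasible. Use them as the partition. The instance has

$$n=kP^2\le1296k^9L^4=L^5$$

elements. If the formula is true, the index is $1$ by Lemma 4(b). If it is false, the index is less than $1/L\le n^{-1/5}$ by Lemmas 3 and 4(a). ∎

*Remark.* The zero knowledge indices in the two cases of the gap problem differ by a factor of at least $n^{1-2\varepsilon}$. Apply (b) with $\varepsilon/3$ in place of $\varepsilon$. It follows that no deterministic polynomial-time algorithm always returns a number between $\rho^M(\mathcal I,\mathcal I)/n^{1-\varepsilon}$ and $\rho^M(\mathcal I,\mathcal I)$. Returning $1/n$ achieves the factor $n$, so the exponent is best possible.

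A method might still find a good inner matroid without being able to evaluate its quality. The next theorem excludes this. By a *rule* we mean any assignment of an inner matroid to every instance.

**Theorem 10.**

*(a) Let $\delta$ be as in the proof of Theorem 9(b). Suppose that, for some rule, a deterministic algorithm given an instance and a set decides in time $O(2^{\mu^\delta})$ whether the set is independent in the assigned matroid. Then on infinitely many favorable instances the assigned matroid is not useful.*

*(b) Suppose every favorable instance has a useful inner matroid whose independent sets are recognized by a Boolean circuit of size bounded by a fixed polynomial in $\mu$. Then $\mathrm{NEXP}=\Sigma_2^p$.*

*Proof.* (a) Suppose there are only finitely many such favorable instances. Take the language from the proof of Theorem 9(b). On input $w$, guess the random bits and build the instance. Accept if it is one of the finitely many exceptions, or if the procedure of Theorem 5(a) succeeds on the assigned matroid.

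In either case the specification has a model, so $w$ is in the language. Conversely, if $w$ is in the language, some guess gives a favorable instance and leads to acceptance. The running time is $\operatorname{poly}(|w|)\,2^{\sqrt{|w|}}$, which is again a contradiction.

(b) Take a true dependency quantified formula. Lemma 8 and Theorem 5 give a favorable instance of polynomial length. The assumed useful matroid has a model as a minor. Ranks in this minor can be computed by the greedy algorithm from the given circuit. By Lemma 8, the formula therefore has a witness computed by circuits of polynomial size.

So truth can be decided by guessing these circuits and then checking, for all $x$, both $\psi$ and the restrictions $\Delta_j$. This places a NEXP-complete problem in $\Sigma_2^p$. ∎

The difficulty remains when a maximum weight feasible set is easy to find. In an *assignment system*, the elements are the edges of a bipartite graph. Each left vertex has capacity one and each right vertex has a positive integer capacity. A set of edges is feasible if it respects all capacities. Such a system is the intersection of two partition matroids, so it can be optimized in polynomial time, and greedy achieves half the optimum [8]. Its *rank* is the largest size of a feasible set.

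**Theorem 11.** *Parts (a) and (b) of Theorem 9 also hold for the following problem. Given an assignment system $\mathcal J$ of rank $n$, accept if $\rho^M(\mathcal J,\mathcal J)\ge n^{-\varepsilon}$ and reject if $\rho^M(\mathcal J,\mathcal J)\le n^{-1+\varepsilon}$.*

*Proof.* Membership in NEXP follows as before, by guessing a rank function. For hardness, take an instance from Theorem 5 and add the redundant constraints $(\{e\},1)$ for $e\in E$. Create a left vertex for every $e\in E$. For every constraint $(A,b)$ create a right vertex of capacity $b$, joined to the elements of $A$. Call the edges coming from the redundant constraints *private*. They form a feasible set, so the resulting system $\mathcal J$ has rank $n=|E|$.

Suppose a matroid as in Theorem 5(b) exists. Replace each $e$ by the edges at $e$, all in parallel. The result is an inner matroid of $\mathcal J$. The edges of a feasible set have distinct left ends, so its quality is at least $n^{-\varepsilon}$.

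Conversely, let an inner matroid of $\mathcal J$ have quality greater than $n^{-1+\varepsilon}$. It has no loops, so the edges at each left vertex are parallel. Its restriction to the private edges, read as a matroid on $E$, therefore obeys every constraint $(A,b)$. All sets of private edges are feasible in $\mathcal J$, so this restriction is a useful inner matroid of the original instance.

Thus the reduction in Theorem 9(a) carries over, and so does the argument for (b), with a possibly smaller $\delta$. ∎

## 6 Discussion

De Vries and Vohra [5] regarded their integer program as impractical and looked for a cheaper substitute. For general capacity systems, Theorem 9 shows that deterministic time exponential in a power of the input length is needed even for a very rough estimate. Theorem 10 and Corollary 6 show where the difficulty lies. A short list of constraints can force every useful inner matroid to encode an exponentially long witness, or to contain any chosen minor.

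Hardness of the value under $\mathrm P\ne\mathrm{NP}$ is much easier to obtain. For the stable sets of a connected graph, the only loopless inner matroid has rank one. The zero knowledge index is then the reciprocal of the stability number, which is NP-hard to approximate within $n^{1-\varepsilon}$ [16]. That argument gives no unconditional bound. It also says nothing about finding an inner matroid, since the trivial one is optimal there.

Several earlier lines of work are close to ours. Balcan and Harvey [2] showed that matroid rank functions have no short descriptions accurate to within roughly $n^{1/3}$. Their matroids store a superpolynomial amount of arbitrary information, whereas our instances are written down in full. Bérczi, Schwarcz and Yamaguchi [3] studied partition matroids contained in a given matroid, and Abdolazimi, Karlin, Klein and Oveis Gharan [1] proved limits on such reductions for binary matroids. Corollary 6 concerns a different measure of loss and covers every proper minor-closed class. Specifications are an integral relative of the submodular extension problem of Seshadhri and Vondrák [15] and Bhaskar and Kumar [4].

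Besides the truncation of [2], the proof of Theorem 5 borrows two ideas. Fixing the seed outside one set of a design is due to Nisan and Wigderson [11]. Defining a matroid by "size minus the sum of local nullities" follows Hrushovski's predimension construction [7].

Some questions remain. The reduction with the optimal gap is randomized. Our unconditional bounds are unaffected, because the random bits can be guessed, but randomized polynomial-time algorithms are excluded only if $\mathrm{NEXP}\ne\mathrm{BPP}$. With zero knowledge our favorable instances have index at least $n^{-\varepsilon}$, and we do not know whether a constant is possible. Finally, these are worst-case results, and they leave room for good algorithms on particular families such as knapsack systems.
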